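\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Den}{D^{\mathit{en}}}
\newcommand{\Dex}{D^{\mathit{ex}}}
\newcommand{\LIN}{\textsf{LIN}}
\newcommand{\CAU}{\textsf{CAU}}
\newcommand{\DUM}{\textsf{DUM}}
\newcommand{\done}{\hfill$\blacksquare$}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}\ }

\title{An Impossibility Theorem for Attribution Scores\\ in Data Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Causal-Effect Score and the Shapley Value of a database tuple are intractable for the same self-join-free conjunctive queries, the non-hierarchical ones. We show that two properties they share force this. A score that is linear, and is nonzero exactly on the actual causes, cannot be computed in polynomial time for any non-hierarchical union of conjunctive queries, unless $\mathrm{FPT}=\mathrm{W[1]}$. This covers the Generalized Causal-Effect Score under every distribution of full support, however correlated. Without assuming linearity, we also show that every ranking of tuples that respects a weak dominance order is PP-hard for these queries, even without exogenous tuples.
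\end{abstract}

\section{Introduction}\label{sec:intro}

A user who is surprised by a query answer may ask which tuples of the database (DB) produced it, and how much each of them mattered. An {\em attribution score} replies with one number per tuple. This work is about the cost of computing such scores for Boolean queries.

Three scores have received most of the attention: {\em Responsibility} (RESP) \citep{meliou}, the {\em Shapley Value} \citep{livshits}, and the {\em Causal-Effect Score} (CES) \citep{salimi}. The CES of a tuple is the gain in the probability of the query when the tuple is forced into the DB rather than out of it. The other tuples are kept independently, with probability $\frac12$.

\citet{azua} replace this distribution by an arbitrary one, and obtain the {\em Generalized Causal-Effect Score} (GCES). They axiomatize it. They also prove a dichotomy for tuple-independent DBs and conjunctive queries without self-joins: the score is tractable for hierarchical queries, and \#P-hard for the others. They ask whether hardness can be obtained without tuples of probability $1$.

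Hardness under independence says nothing about any other particular distribution, and the GCES has a free parameter for every possible world. One may therefore hope that a well-chosen correlated distribution, or some new score with the same good properties, makes the hard queries easy. This does happen for some queries. In Proposition~\ref{prop:h1}, a simple Bayesian network makes a well-known \#P-hard query tractable.

We prove that it never happens for a non-hierarchical query. Our main result, Theorem~\ref{thm:main}, uses two properties of a score: the linearity axiom of Az\'ua and Bertossi, and being nonzero exactly on the actual causes. Under standard complexity assumptions, {\em every} such score is intractable for {\em every} non-hierarchical union of conjunctive queries. We assume no independence, symmetry or normalization. Self-joins and constants are allowed.

One may then give up linearity, or ask only for a ranking. Theorem~\ref{thm:rank} shows that this does not help for any method that prefers a tuple which is decisive at least as often on subinstances of every size, and more often for some size. One reduction proves PP-hardness for all these methods, and it needs no exogenous tuples.

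Section~\ref{sec:back} contains background and related work, and Section~\ref{sec:scores} the properties we consider. Sections~\ref{sec:linear} and~\ref{sec:rank} present the results on scores and on rankings. Section~\ref{sec:concl} discusses their limits. The Appendix contains the proofs.

\section{Background}\label{sec:back}

\paragraph{Relational Databases.}
A DB $D$ is a finite set of tuples, partitioned into the {\em endogenous} tuples $\Den$ and the {\em exogenous} tuples $\Dex$. We consider Boolean conjunctive queries (BCQs) and their unions (UBCQs). A UBCQ is always taken in minimized form: every homomorphism from a disjunct to itself is an automorphism, and no disjunct has a homomorphism to another. It is {\em non-hierarchical} if some disjunct has variables $x,y$, an atom with $x$ but not $y$, an atom with both, and an atom with $y$ but not $x$. Otherwise it is {\em hierarchical}. The basic non-hierarchical query is
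\[
\Q_{\mathit{RST}}\!:\ \exists x\exists y\,(R(x)\wedge S(x,y)\wedge T(y)).
\]

The {\em lineage} of $\Q$ on $D$ is the monotone Boolean function $f(W):=\Q[W\cup\Dex]$ on the subsets $W$ of $U:=\Den$. We write such functions as formulas whose variables are tuples. Every monotone function on $U$ is the lineage of some monotone query. For $\tau\in U$ and $W\subseteq U\smallsetminus\{\tau\}$, let
\[
\Delta(f,W,\tau):=f(W\cup\{\tau\})-f(W).
\]
The set $W$ is a {\em swing} of $\tau$ if $\Delta(f,W,\tau)=1$. A tuple is an {\em actual cause} exactly when it has a swing \citep{meliou}.

\paragraph{Probabilistic Databases and the GCES.}
A {\em prior} assigns to every finite set $U$ of tuples a probability distribution $p_U$ on its subsets, the {\em possible worlds}. It has {\em full support} if every $p_U(W)$ is positive. The GCES of $\tau$ is the probability of the query after inserting $\tau$ into the random world, minus its probability after deleting $\tau$. That is,
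\begin{equation}\label{eq:gces}
\mathit{CE}_\tau(f)=\sum_{W\subseteq U\smallsetminus\{\tau\}}\big(p_U(W)+p_U(W\cup\{\tau\})\big)\,\Delta(f,W,\tau).
\end{equation}
The uniform prior gives the CES, which equals the Banzhaf Power Index \citep{livshits}. The Shapley Value has the same form, with coefficients $|W|!\,(|U|-|W|-1)!/|U|!$.

\paragraph{Complexity Assumptions.}
All results concern data complexity. Computing a score means returning its exact value as a fraction in binary. We use the following standard facts and hypotheses \citep{ipz,cyganbook}.

In {\em Multicolored Clique} we are given a graph with its vertices partitioned into $V_1,\ldots,V_k$, and we ask for a clique with one vertex in each part. This problem has no algorithm with running time $2^{O(k)}n^{O(1)}$, unless $\mathrm{FPT}=\mathrm{W[1]}$.

The {\em Exponential-Time Hypothesis} (ETH) implies that, for some $s>0$, neither of the following can be decided in time $O(2^{sn})$: (i) 3-colorability of graphs with $n$ vertices; (ii) satisfiability of CNF formulas with $n$ literal occurrences, at most three per clause and at most three per variable. {\em Non-uniform ETH} implies the same for circuits of size $O(2^{sn})$. The {\em Strong ETH} (SETH) says that, for every $\varepsilon>0$, there is an $r$ such that $r$-SAT with $n$ variables cannot be decided in time $O(2^{(1-\varepsilon)n})$.

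\paragraph{Related Work.}
Earlier lower bounds in DBs treat one score at a time. \citet{livshits} prove the dichotomies for the Shapley Value and the CES without self-joins. \citet{bfl24} extend the former to unions of connected, constant-free BCQs. They also prove hardness for non-hierarchical constant-free BCQs, and obtain some results without exogenous tuples. \citet{ak} prove that counting satisfying subinstances is \#P-hard for non-hierarchical BCQs without self-joins. For those queries, this yields hardness of the CES without exogenous tuples.

Scores whose coefficients depend only on cardinalities are studied by \citet{karmakar} and, for feature attribution, by \citet{barcelo}. The latter recover expected values from such scores by varying an input product distribution. That freedom is not available in our setting, and our coefficients are arbitrary.

\citet{abramovich} show that ranking by the CES is intractable for non-hierarchical BCQs without self-joins, assuming that bipartite independent sets cannot be counted approximately. In weighted voting games, comparing Shapley or Banzhaf indices is PP-complete \citep{fh}.

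\citet{bfl25} look for tractable alternatives to the Shapley Value, and propose {\em weighted sums of minimal supports} (WSMS). Our results identify what every such alternative has to give up.

\section{Linear Scores and Dominance in Databases}\label{sec:scores}

\subsection{Scores that Detect Causes}

\begin{definition}\label{def:score}
A {\em score} $\psi$ assigns a real number $\psi_\tau(f)$ to every monotone Boolean function $f$ on a finite set $U$ of tuples, and every $\tau\in U$. {\em Computing $\psi$ for $\Q$} means returning, on input $D$ and $\tau\in\Den$, the number $\psi_\tau(f)$ for the lineage $f$ of $\Q$ on $D$. We consider two properties:
\begin{itemize}
\item[\LIN:] (for ``linearity'') \ $\psi_\tau(f\vee g)+\psi_\tau(f\wedge g)=\psi_\tau(f)+\psi_\tau(g)$, for all $f,g$ on the same $U$.
\item[\CAU:] (for ``causality'') \ $\psi_\tau(f)\neq0$ if and only if $\tau$ is an actual cause for $f$.\done
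\end{itemize}
\end{definition}

\LIN{} is one of the axioms of \citet{azua}. So is the ``only if'' half of \CAU, which they call \DUM. \citet{bfl25} require a stronger form of \CAU, with positive values on causes.

A score may depend in any way on the set $U$, including the names of its relations and constants. The one restriction built into Definition~\ref{def:score} is that exogenous tuples affect the score only through the lineage. Some such restriction is needed, since otherwise a score could be rescaled, separately for each DB, to take the value $1$ on all causes for $\Q$.

\begin{example}\label{ex:scores}
By (\ref{eq:gces}), the GCES satisfies \LIN{} and \CAU{} for every prior of full support. So do the Shapley Value and all other sums of the $\Delta(f,W,\tau)$ with positive coefficients.

The leave-one-out score $f(U)-f(U\smallsetminus\{\tau\})$ satisfies \LIN, but not \CAU. RESP and the WSMS satisfy \CAU, but not \LIN. Indeed, on $U=\{\tau,\sigma\}$ the two properties require $\psi_\tau(\tau\vee\sigma)+\psi_\tau(\tau\wedge\sigma)=\psi_\tau(\tau)$. For RESP this would read $\frac12+1=1$. For a WSMS with weight $w_i>0$ on supports of size $i$, it would read $w_1+w_2=w_1$.\footnote{Remark 5 in the extended version of \citep{bfl25} states that the WSMS satisfy this identity. The example shows that they do not.} All three are tractable for $\Q_{\mathit{RST}}$ \citep{meliou,bfl25}.\done
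\end{example}

The following representation is known in game theory \citep{weber}. We include its short proof.

\begin{lemma}\label{lem:rep}
Let $\psi$ satisfy \LIN{} and \DUM. For every $U$ and $\tau\in U$ there are real numbers $w(W)$ such that, for all monotone $f$ on $U$, \ $\psi_\tau(f)=\sum_{W\subseteq U\smallsetminus\{\tau\}}w(W)\,\Delta(f,W,\tau)$.\done
\end{lemma}

\subsection{Rankings that Respect Dominance}

\begin{definition}\label{def:dom}
Fix $\Q$ and $D$, and let $\tau,\sigma\in\Den$.

(a) $\tau$ {\em dominates} $\sigma$ if it has at least as many swings as $\sigma$ of every size, and more of some size.

(b) A swing $W$ of $\tau$ and a swing $W'$ of $\sigma$ have the same {\em type} if some permutation of the constants, fixing those in $\Q$, maps $\Den$ to itself, $W$ to $W'$, and $\tau$ to $\sigma$. {\em Strong dominance} is defined as in (a), with types in place of sizes.

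(c) A {\em ranking} for $\Q$ assigns to each $D$ a preorder on $\Den$. It {\em respects (strong) dominance} if it puts $\tau$ strictly above $\sigma$ whenever $\tau$ (strongly) dominates $\sigma$.\done
\end{definition}

Dominance is the strict part of the {\em weak desirability relation} of \citet{cf}. It is respected by the CES, the Shapley Value, and every sum of the $\Delta(f,W,\tau)$ whose coefficients are positive and depend only on $|W|$ and $|U|$. It is also respected by their normalized versions and strictly increasing transformations, which need not be linear.

Strong dominance implies dominance, so respecting it is a weaker requirement. By (\ref{eq:gces}), the GCES meets this requirement for every prior of full support that is invariant under renaming of constants.

\begin{example}
For $f=\tau\vee(\sigma\wedge\sigma')$, the swings of $\tau$ are $\emptyset$, $\{\sigma\}$ and $\{\sigma'\}$. The only swing of $\sigma$ is $\{\sigma'\}$. Thus $\tau$ dominates $\sigma$. RESP gives $\frac12$ to both, so it does not respect dominance.\done
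\end{example}

\section{Computational Complexity of Linear Scores}\label{sec:linear}

We first recall how a non-hierarchical query encodes bipartite graphs. The construction goes back to \citet{ds07}.

Let $q$ be a disjunct of $\Q$ with variables $x,y$ as in the definition. Replace its other variables by distinct new constants. Let $G=(X,Y,E)$ be a bipartite graph whose vertices are further new constants. The instance $D_G$ contains:
\begin{itemize}
\item the atoms of $q$ with neither $x$ nor $y$;
\item for each $u\in X$, the atoms with $x$ but not $y$, with $x:=u$;
\item for each $v\in Y$, the atoms with $y$ but not $x$, with $y:=v$;
\item for each $(u,v)\in E$, the atoms with both, with $x:=u$ and $y:=v$.
\end{itemize}
We call these the {\em common} tuples, and the tuples {\em of} $u$, {\em of} $v$, and {\em of} $(u,v)$. The groups are disjoint.

\begin{lemma}\label{lem:graph}
A subinstance of $D_G$ satisfies $\Q$ if and only if it contains the common tuples and, for some $(u,v)\in E$, all the tuples of $u$, of $v$ and of $(u,v)$.\done
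\end{lemma}

Fix one atom with $x$ but not $y$, and one with $y$ but not $x$. We identify each vertex with its copy of the corresponding atom. If only these tuples are endogenous, the lineage is $\bigvee_{(u,v)\in E}(u\wedge v)$. Making a vertex exogenous sets it to true.

The usual hardness proofs now interpolate, using the known coefficients of the score. Our coefficients are unknown. Instead, we use linearity to obtain the score for a {\em different} query, for which it is hard even to decide whether $\tau$ is a cause. The tool is inclusion--exclusion over color classes, which is standard in parameterized counting \citep{fg}.

\begin{proposition}\label{prop:id}
Let $\psi$ satisfy \LIN{} and \DUM. Let $g,g_1,\ldots,g_k$ be monotone functions on $U$ that do not depend on $\tau$. For $J\subseteq\{1,\ldots,k\}$, let
\[
f_J:=\tau\vee g\vee\bigvee_{i\in J}g_i,\qquad\text{and let}\qquad f^\star:=g\vee(\tau\wedge g_1\wedge\cdots\wedge g_k).
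\]
Then
\begin{equation}\label{eq:id}
\psi_\tau(f^\star)=\sum_{J}(-1)^{|J|}\,\psi_\tau(f_J).
\end{equation}
Under \CAU, this number is nonzero if and only if some $W$ makes $g$ false and all the $g_i$ true.\done
\end{proposition}

\begin{example}
Let $U=\{\tau,u,v\}$, $g_1=u$ and $g_2=v$. If $g$ is constantly false, the sum in (\ref{eq:id}) is $1-\frac12-\frac12+\frac14$ for the CES, and $1-\frac12-\frac12+\frac13$ for the Shapley Value. Both are nonzero. If $g=u\wedge v$, the first terms become $\frac34$ and $\frac23$, and both sums vanish. The values depend on the score, but whether the sum vanishes does not.\done
\end{example}

\begin{theorem}\label{thm:main}
Write $N:=|\Den|$.
\begin{itemize}
\item[(a)] Unless $\mathrm{FPT}=\mathrm{W[1]}$, no score satisfying \LIN{} and \CAU{} can be computed in polynomial time for any non-hierarchical UBCQ.
\item[(b)] Under ETH, there is a $\delta>0$ such that no such score can be computed in time $2^{\delta N}|D|^{O(1)}$ for any non-hierarchical UBCQ.
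\item[(c)] Under SETH, for every $\varepsilon>0$ there is a BCQ for which no such score can be computed in time $2^{(1-\varepsilon)N}|D|^{O(1)}$.\done
\end{itemize}
\end{theorem}

Part (c) says that, over the class of BCQs, enumerating the possible worlds is essentially optimal for every prior of full support.

\begin{remark}
(a) By Example~\ref{ex:scores}, neither \LIN{} nor \CAU{} can be dropped.

(b) Weakening \CAU{} gives a trade-off. Suppose that $\psi$ satisfies \LIN{} and \DUM, and satisfies \CAU{} only for lineages whose minimal true sets have at most $w$ tuples. Under ETH, an $O(|D|^c)$ algorithm for a non-hierarchical query still requires $c=\Omega(w)$; see the proof of the theorem. This is tight up to the constant factor. The GCES for the uniform prior on worlds with fewer than $w$ tuples has these properties, and can be computed in time $|D|^{w+O(1)}$ for every UBCQ.\done
\end{remark}

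Priors that come from keys or other integrity constraints do not have full support. For the GCES, it is enough that there are many worlds.

\begin{proposition}\label{prop:worlds}
Consider any prior, and let $M_N$ be its number of worlds of positive probability on $\{P(1),\ldots,P(N)\}$. Suppose that $M_N=N^{\omega(\log N)}$. Under non-uniform ETH, the GCES for $\exists x\exists y\,(P(x)\wedge F(x,y)\wedge P(y))$ has no circuits of polynomial size.\done
\end{proposition}

These reductions use exogenous tuples. To avoid them, we need to relate the scores on different sets $U$. Call $\psi$ {\em consistent} if $\psi_\tau(f)$ is unchanged when we remove from $U$ a tuple, other than $\tau$, on which $f$ does not depend. The Shapley Value is consistent. So is the GCES whenever the $p_U$ are marginals of a single distribution.

\begin{theorem}\label{thm:endo}
Under ETH, no consistent score satisfying \LIN{} and \CAU{} can be computed in polynomial time for the query
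\[
\Q_\square\!:\ \exists x\exists y\exists z\exists w\,(R_1(x,y)\wedge R_2(y,z)\wedge R_3(z,w)\wedge R_4(w,x)),
\]
even on DBs without exogenous tuples.\done
\end{theorem}

\section{Computational Complexity of Rankings}\label{sec:rank}

\LIN{} and \CAU{} alone do not make rankings hard. Multiplying the CES of the $i$-th tuple by $2^{iN}$ preserves both properties, and ranks the causes by their index. Some impartiality among tuples is therefore needed. Respecting dominance suffices, and then linearity is unnecessary.

\begin{theorem}\label{thm:rank}
Let $\Q$ be a non-hierarchical UBCQ. The following promise problems are PP-hard under polynomial-time many-one reductions.
\begin{itemize}
\item[(a)] Given $D$ and two endogenous tuples, one of which strongly dominates the other, decide which one does.
\item[(b)] Given $D$ with $\Dex=\emptyset$ and two tuples, one of which dominates the other, decide which one does.\done
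\end{itemize}
\end{theorem}

The proof turns a Boolean circuit into a DB in which the swings of two tuples almost entirely cancel. What remains, for each size, is a nonnegative multiple of the circuit's number of accepted inputs minus its number of rejected inputs. The cancellation uses the parity gadget of \citet{cfi}. A related idea, writing a signed count as a difference of two unsigned counts, appears in \citep{curticapean}.

\begin{remark}
Every score that respects strong dominance is PP-hard to compare for $\Q$. Since $\mathrm{P}^{\mathrm{PP}}=\mathrm{P}^{\#\mathrm{P}}$, it is also \#P-hard to compute under Turing reductions. This includes the GCES for every renaming-invariant prior of full support. Part (b) answers the question of \citet{azua} about tuples of probability $1$, also with self-joins, and for all scores that respect dominance.\done
\end{remark}

For hierarchical BCQs without self-joins the CES is tractable \citep{livshits,azua}. Moreover, $\mathrm{FPT}\neq\mathrm{W[1]}$ implies $\mathrm{P}\neq\mathrm{PP}$. Hence the known dichotomy cannot be improved by changing the score.

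\begin{corollary}\label{cor:dich}
Assume $\mathrm{FPT}\neq\mathrm{W[1]}$. For a BCQ $\Q$ without self-joins, the following are equivalent:
\begin{itemize}
\item[(a)] $\Q$ is hierarchical.
\item[(b)] Some score satisfying \LIN{} and \CAU{} is computable in polynomial time for $\Q$.
\item[(c)] Some ranking for $\Q$ that respects strong dominance is computable in polynomial time.
\item[(d)] Some ranking for $\Q$ that respects dominance is computable in polynomial time on DBs without exogenous tuples.\done
\end{itemize}
\end{corollary}

One might expect Theorems~\ref{thm:main} and~\ref{thm:rank}(a) to extend to every query that is hard under independence. They do not. The query
\[
\Q_1\!:\ \exists x\exists y\,(R(x)\wedge S(x,y))\ \vee\ \exists x\exists y\,(S(x,y)\wedge T(y))
\]
is hierarchical, but its probability is \#P-hard to compute on tuple-independent DBs \citep{ds12}.

\begin{proposition}\label{prop:h1}
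Define $p_U$ as follows. First keep each $R$- and $T$-tuple of $U$ independently with probability $\frac12$. Then keep each $S(a,b)\in U$ independently, with probability $\frac34$ if $R(a)$ and $T(b)$ are both in $U$ and were both kept, and with probability $\frac12$ otherwise. This prior has full support and is invariant under renaming. Its GCES for $\Q_1$ is computable in polynomial time, with or without exogenous tuples.\done
\end{proposition}

\section{Discussion and Conclusions}\label{sec:concl}

Under our assumptions, a score that is tractable for even one non-hierarchical query must either violate linearity or misreport which tuples are causes. It must also fail to respect dominance. Several questions remain open.

{\em Hierarchical Unions:} Corollary~\ref{cor:dich} is a dichotomy only without self-joins. We have not classified the hierarchical UBCQs that are hard under independence. By Proposition~\ref{prop:h1}, their complexity can depend on the prior.

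{\em Stronger Hardness:} Without symmetry, we do not obtain \#P-hardness, because (\ref{eq:id}) has $2^k$ terms. We do not know whether it holds for all scores satisfying \LIN{} and \CAU.

{\em Purely Endogenous Databases:} Theorem~\ref{thm:endo} concerns one cyclic query. It would be interesting to determine all queries for which it holds.

{\em Approximation:} Our results concern exact values and exact comparisons. They cannot extend to all linear scores under relative error, since the Shapley Value has a fully polynomial randomized approximation scheme \citep{livshits}. Which priors admit such a scheme is a natural next question.

\appendix
\section*{Appendix: Proofs}

\section{Proofs of Sections \ref{sec:scores} and \ref{sec:linear}}

\pf{Lemma \ref{lem:rep}}
By M\"obius inversion, there are numbers $a(W)$, for $W\subseteq U$, such that $\psi_\tau(\bigwedge S)=\sum_{W\supseteq S}a(W)$ for all $S\subseteq U$. We claim that $\psi_\tau(f)=\sum_W a(W)f(W)$ for every monotone $f$.

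Use induction on the number of terms in a monotone DNF for $f$. With no terms the claim is \DUM, and with one term it is the definition of $a$. If $f=f'\vee\bigwedge S$, then $f'\wedge\bigwedge S$ needs no more terms than $f'$. Both sides of the claim satisfy \LIN, which gives the induction step.

For $S\subseteq U\smallsetminus\{\tau\}$, \DUM{} gives
\[
0=\psi_\tau\big(\textstyle\bigwedge S\big)=\displaystyle\sum_{S\subseteq W\subseteq U\smallsetminus\{\tau\}}\big(a(W)+a(W\cup\{\tau\})\big).
\]
By downward induction on $S$, we get $a(S)=-a(S\cup\{\tau\})$. Take $w(W):=a(W\cup\{\tau\})$.\done

\pf{Lemma \ref{lem:graph}}
The listed tuples form an image of $q$, so they satisfy $\Q$.

For the converse, let $\pi$ be the homomorphism from $D_G$ to $q$ that sends $X$ to $x$, sends $Y$ to $y$, and sends the other new constants back to their variables. Let $h$ map a disjunct $q'$ into a subinstance $W$. Then $\pi\circ h$ maps $q'$ to $q$. As $\Q$ is minimized, $q'=q$ and $\pi\circ h$ is an automorphism.

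So $h':=h\circ(\pi\circ h)^{-1}$ maps $q$ into $W$, and $\pi\circ h'$ is the identity. Thus $h'$ sends $x$ to some $u\in X$, sends $y$ to some $v\in Y$, and sends every other variable to its own constant. Some atom contains both $x$ and $y$, and its image is in $D_G$. Hence $(u,v)\in E$, and the image of $h'$ is the required set of tuples.\done

\pf{Proposition \ref{prop:id}}
For $W\subseteq U\smallsetminus\{\tau\}$ we have $\Delta(f_J,W,\tau)=(1-g(W))\prod_{i\in J}(1-g_i(W))$. Therefore
\[
\sum_J(-1)^{|J|}\Delta(f_J,W,\tau)=(1-g(W))\prod_{i=1}^k g_i(W)=\Delta(f^\star,W,\tau).
\]
Lemma~\ref{lem:rep} gives (\ref{eq:id}). The last equality also describes the swings of $\tau$ for $f^\star$, which proves the final claim.\done

\pf{Theorem \ref{thm:main}}
With fast multiplication, $m$ fractions of at most $T$ bits can be added in time $m^2T$, up to logarithmic factors. This bounds the cost of evaluating (\ref{eq:id}) from its terms.

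\medskip\noindent(a) Let $H$, with parts $V_1,\ldots,V_k$, be an instance of Multicolored Clique. Let $X$ and $Y$ be two copies of its vertex set. Join the copy of $a\in V_i$ in $X$ to the copy of $b\in V_j$ in $Y$ when
\[
i=j\ \text{ and }\ a\neq b,\qquad\text{or}\qquad i\neq j\ \text{ and }\ a,b\text{ are not adjacent in }H.
\]
Call this graph $G=(X,Y,E)$, and let $C_1,\ldots,C_{2k}$ be the copies of the parts.

The two copies of a multicolored clique form an independent set of $G$ that meets every $C_i$. Conversely, from such an independent set choose, for each $i$, a vertex $a_i\in V_i$ on side $X$ and a vertex $b_i\in V_i$ on side $Y$. Independence forces $a_i=b_i$, and forces $a_i$ and $b_j$ to be adjacent in $H$ for $i\neq j$. So the $a_i$ form a clique.

Apply Proposition~\ref{prop:id} with
\[
U:=X\cup Y\cup\{\tau\},\qquad g:=\bigvee_{(u,v)\in E}(u\wedge v),\qquad g_i:=\bigvee C_i\quad(1\le i\le 2k).
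\]
The sum (\ref{eq:id}) is nonzero exactly when $H$ has a multicolored clique.

Each $f_J$ is a lineage of the given non-hierarchical query $\Q$ on this same set $U$. To see this, add vertices $\tau,u_0$ to side $X$, and a vertex $v_0$ to side $Y$. Join $\tau$ to $v_0$. Join every vertex of $\bigcup_{i\in J}C_i$ to whichever of $u_0,v_0$ is on the opposite side. In the instance of Lemma~\ref{lem:graph} for this graph, let only $U$ be endogenous. Then $u_0$ and $v_0$ are true and non-adjacent, so the lineage is $f_J$.

Thus $4^k$ evaluations of $\psi$ for $\Q$ decide the instance. Each is on a DB with $O(|V(H)|^2)$ tuples, of which $N=2|V(H)|+1$ are endogenous. A polynomial-time algorithm for $\psi$ would solve Multicolored Clique in time $2^{O(k)}|V(H)|^{O(1)}$.

\medskip\noindent(b) Given a graph with $n$ vertices, split them into $k=\lceil n/b\rceil$ blocks of size at most $b$. Let $V_i$ be the set of proper 3-colorings of block $i$. Make colorings of different blocks adjacent when their union is proper. The multicolored cliques of this graph $H$ are the proper 3-colorings of the input. The reduction in (a) has $N\le 2k3^b+1$.

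An algorithm with running time $2^{\delta N}|D|^{O(1)}$ therefore decides 3-colorability in time $2^{4k+2\delta k3^b}n^{O(1)}$. Let $s$ be the constant given by ETH. Choose $b$ with $4/b<s/3$, and then $\delta$ with $2\delta3^b/b<s/3$. This contradicts ETH, and $\delta$ depends on neither $\psi$ nor $\Q$.

The reduction uses \CAU{} only for $f^\star$, whose minimal true sets have at most $2k+1$ tuples. If \CAU{} holds up to size $w\geq3$, take $k=\lfloor(w-1)/2\rfloor$ blocks of size at most $\lceil n/k\rceil$. An $O(|D|^c)$ algorithm, with $c\geq1$, then decides 3-colorability in time $3^{2cn/k}n^{O(1)}$. Under ETH this gives $c=\Omega(w)$, as stated in the remark after the theorem.

\medskip\noindent(c) We use the encoding of assignments by sets of equal size from \citep{cyganseth}. Consider the BCQ
\[
\exists x_1\cdots\exists x_t\,(F(x_1,\ldots,x_t)\wedge P(x_1)\wedge\cdots\wedge P(x_t)).
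\]
With $F$ exogenous, every monotone DNF over $P$-tuples whose terms have between $1$ and $t$ variables is one of its lineages. Short terms are listed in $F$ with repeated entries.

Given an $r$-CNF formula with $n$ variables, split the variables into $k=\lceil n/b\rceil$ blocks of size at most $b$. Let $\ell$ be the least even number with $\binom{\ell}{\ell/2}\ge2^b$, so that $\ell=b+O(\log b)$. Give each block its own $\ell$ tuples. Give the assignments of the block distinct subsets of $\ell/2$ of these tuples, called their {\em codes}.

Let $g_i(W)$ say that $W$ contains a code for block $i$. Let $g(W)$ say that, for some clause, $W$ contains codes for the blocks of its variables whose assignments falsify it. All terms have at most $t:=r\ell$ variables.

If the formula has a satisfying assignment, the union of its codes contains no other code. So it makes $g$ false and all $g_i$ true. Conversely, from any such $W$, choosing one contained code per block gives a satisfying assignment. By Proposition~\ref{prop:id}, $2^k$ evaluations with $N=k\ell+1$ decide satisfiability.

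The total time would be $2^{2k+(1-\varepsilon)k\ell}n^{O(1)}$. This is $O(2^{(1-\varepsilon/2)n})$ for a sufficiently large $b$, which depends only on $\varepsilon$. SETH provides an $r$ for which that is impossible, and this fixes the query.\done

\pf{Proposition \ref{prop:worlds}}
Let $\tau:=P(N)$. The worlds of positive probability have at least $M_N/2$ distinct restrictions to the other tuples. A set $Z$ of those tuples is {\em shattered} if every subset of $Z$ is the intersection of $Z$ with such a world. By the Sauer--Shelah lemma \citep{sauer}, if the largest shattered set has size $d_N$, there are at most $\sum_{i\le d_N}\binom{N-1}{i}\le N^{d_N}$ restrictions. Hence $d_N=\omega(\log N)$.

Fix $b$. The proof of Theorem~\ref{thm:main}(b) turns a graph with $n$ vertices into functions $g,g_1,\ldots,g_{2k}$ on $O(n)$ variables. For some $N=2^{o(n)}$ there is a shattered set $Z$ with that many tuples. Hard-wire $Z$ into the circuit, and use its tuples as the variables.

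Each $f_J$ has terms with at most two variables, so it is a lineage of the query on $\{P(1),\ldots,P(N)\}$. The GCES satisfies \LIN{} and \DUM, so (\ref{eq:id}) computes $\mathit{CE}_\tau(f^\star)$. This is the probability that $g$ is false and all $g_i$ are true. As $Z$ is shattered, it is positive exactly when the graph is 3-colorable.

Polynomial-size circuits for the GCES thus give circuits of size $2^{O(n/b)+o(n)}$ for 3-colorability. Since $b$ is arbitrary, non-uniform ETH fails.\done

\pf{Theorem \ref{thm:endo}}
Suppose that $\psi$ is computable in polynomial time. Consider the following {\em selection problem}: given an instance $D_0$ and disjoint sets $C_1,\ldots,C_k\subseteq D_0$, is there a subinstance of $D_0$ that meets every $C_i$ and falsifies $\Q_\square$? We solve it in time $2^{O(k)}|D_0|^{O(1)}$, and then show that ETH forbids this.

\medskip\noindent{\em Step 1: solving the selection problem.}
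For each $t\in\bigcup_iC_i$, let $P_t$ consist of three tuples that complete $t$ to a match of $\Q_\square$, using two new constants. A match that uses either new constant must be $P_t\cup\{t\}$. Let $M$ be one more match, on four new constants, and let $\tau\in M$.

Let $D_J$ consist of $D_0$, $M$, and the sets $P_t$ for $t\in\bigcup_{i\in J}C_i$, with all tuples endogenous. Let $g$ be the lineage on $D_0$, and let $g_i:=\bigvee_{t\in C_i}(t\wedge\bigwedge P_t)$. The lineage on $D_J$ is $\bigwedge M\vee g\vee\bigvee_{i\in J}g_i$. By consistency, we may regard all these lineages as functions on $U:=D_{\{1,\ldots,k\}}$.

Proposition~\ref{prop:id} remains valid with $\bigwedge M$ in place of $\tau$ in $f_J$ and $f^\star$. This change only multiplies every $\Delta$ in its proof by the indicator of $M\smallsetminus\{\tau\}\subseteq W$. So $2^k$ evaluations decide whether some $W$ makes $g$ false and all $g_i$ true. That is the selection problem.

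\medskip\noindent{\em Step 2: a routing network.}
Take a CNF formula with $n$ literal occurrences, at most three per clause and per variable, where $n$ is large. Put
\[
B_0:=\frac{\log n}{\sqrt{\log\log n}},\qquad d:=\left\lceil\frac{\log(2n)}{\log B_0}\right\rceil,\qquad B:=\left\lceil(2n)^{1/d}\right\rceil.
\]
Then $B=(1+o(1))B_0$ and $d=\Theta(\log n/\log\log n)=o(B)$. It follows that $2^B=n^{o(1)}$ and $2n\le B^d\le(B+1)^d=O(n)$.

A {\em $j$-line} in $\{1,\ldots,B\}^d$ is a set of $B$ points that differ only in coordinate $j$. Give the literal occurrences distinct {\em start points}, with those of each variable on one $1$-line. Give them also distinct {\em end points}, with those of each clause on one $1$-line. Greedy filling achieves this, because it wastes at most two points per line. Extend the map from start points to end points to a permutation $\pi$ of all the points.

We use the Slepian--Duguid theorem on rearrangeable networks, applied recursively \citep{benes}. It factors any such permutation as $\pi=\pi_L\circ\cdots\circ\pi_1$, where $L=2d-1$, each $\pi_\ell$ maps every $j_\ell$-line to itself, and
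\[
(j_1,\ldots,j_L)=(1,2,\ldots,d,\ldots,2,1).
\]
The factors are found in polynomial time by bipartite edge coloring.

A {\em gate} is a pair $(\ell,\lambda)$, where $\lambda$ is a $j_\ell$-line. There are $LB^{d-1}=O(dn/B)=o(n)$ gates. A {\em state} of the gate is a map $s:\lambda\to\{0,1\}$, and its {\em output} is $s\circ\pi_\ell^{-1}$. The bits represent values of variables. For $\ell=1$, we allow only states that are constant on the start points of each variable. For $\ell=L$, we allow only states whose output satisfies the clauses with end points on $\lambda$.

States of $(\ell,\lambda)$ and $(\ell+1,\lambda')$ {\em conflict} if the lines share a point at which the output of the first differs from the second. Choosing one state per gate defines maps $s_1,\ldots,s_L$ on all the points. There is no conflict exactly when $s_{\ell+1}=s_\ell\circ\pi_\ell^{-1}$ for all $\ell<L$. In that case each end point receives the bit of its start point. Hence a conflict-free choice exists if and only if the formula is satisfiable.

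\medskip\noindent{\em Step 3: encoding the conflicts with few tuples.}
Write a line as a word of length $d$, with $*$ in its free coordinate. The {\em label} of a state of $(\ell,\lambda)$ consists of:
\begin{itemize}
\item the layer $\ell$;
\item the state and its output, as $B$-bit strings indexed by coordinate $j_\ell$;
\item the entries of $\lambda$ in coordinates $j_{\ell-1}$ and $j_{\ell+1}$, when defined.
\end{itemize}
There are $n^{o(1)}$ labels. Split the coordinates into two halves. For $i=1,2$, let $c_i(s)$ be the label of $s$ together with the $i$-th half of its word. There are $n^{1/2+o(1)}$ such values.

Consider two values for the same half, from gates $(\ell,\lambda)$ and $(\ell+1,\lambda')$. They {\em clash} if both of the following hold:
\begin{itemize}
\item their half-words agree wherever neither has $*$;
\item the output of the first at index $\lambda'_{j_\ell}$ differs from the state of the second at index $\lambda_{j_{\ell+1}}$.
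\end{itemize}
Both conditions can be read from the two values. Since $j_\ell\neq j_{\ell+1}$, the lines share a point exactly when the first condition holds for both halves. The indices in the second condition then locate that point. So two states conflict if and only if their $c_1$-values clash and their $c_2$-values clash.

Each value clashes with only $n^{o(1)}$ others. Indeed, given the other label, the other half-word is determined except in at most one coordinate.

Let $D_0$ contain $R_1(c_1(s),c_2(s))$ for the states in odd layers, and $R_3(c_2(s),c_1(s))$ for those in even layers. Let $R_2$ list the clashing $c_2$-values, with the odd layer first. Let $R_4$ list the clashing $c_1$-values, with the even layer first. The matches of $\Q_\square$ now correspond to the conflicts.

Take one set $C_i$ for each gate, holding the tuples of its states. Take also one singleton set for each tuple of $R_2$ and $R_4$. This selection problem has a solution exactly when the formula is satisfiable. It has polynomial size and $k=o(n)+n^{1/2+o(1)}=o(n)$. Step 1 solves it in time $2^{o(n)}$, contradicting ETH.\done

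\section{Proofs of Section \ref{sec:rank}}

\pf{Theorem \ref{thm:rank}}
For a Boolean circuit, let $c$ be the number of inputs it accepts minus the number it rejects. Deciding the sign of $c$, given that $c\neq0$, is PP-hard. We construct tuples $\tau,\sigma$ such that $\tau$ dominates $\sigma$ if $c>0$, and $\sigma$ dominates $\tau$ if $c<0$.

\medskip\noindent{\em Step 1: exactly-one constraints.}
We may assume that every gate has the form $z=a\wedge b$ for literals $a,b$, and that the output is a variable $o$. Replace each gate by three constraints with new variables $w_1,w_2,w_3$. They say that exactly one literal is true in each of the sets
\[
\{z,w_1,\neg a\},\qquad\{z,w_2,\neg b\},\qquad\{w_1,w_3,b\}.
\]
For given $a,b$, their unique solution is $z=a\wedge b$, $w_1=a\wedge\neg b$, $w_2=\neg a\wedge b$ and $w_3=\neg a\wedge\neg b$. Thus $c$ is the number of solutions with $o$ true minus the number with $o$ false.

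\medskip\noindent{\em Step 2: a random experiment.}
We build a bipartite graph $G=(X,Y,E)$. Every vertex of $Y$ has $r$ private neighbors of degree one, for a constant $r$ fixed below. The other vertices of $X$ come in {\em pairs} $e=(e^0,e^1)$.

Independently, switch on each vertex of $X$ with probability $\alpha$, each vertex of $Y$ with probability $\beta$, and each edge with probability $\gamma$. A {\em violation} is an edge that is on together with both its ends. Put
\[
\rho:=1-\gamma,\qquad\kappa:=(1-\alpha\gamma)^r,\qquad\theta:=\beta(1-\beta)\kappa.
\]
Fix the states of all the paired vertices. Consider a vertex of $Y$ with $s$ paired neighbors that are on. It takes part in no violation with probability
\[
\varphi(s):=1-\beta+\beta\kappa\rho^s\qquad(\text{where }0^0=1).
\]
These events are independent for different vertices of $Y$. The {\em weight} of a set of such vertices is the product of their probabilities. Expanding the products gives
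\begin{align}
\varphi(s+1)\varphi(t)-\varphi(s)\varphi(t+1)&=\theta\gamma\,(\rho^t-\rho^s),\label{eq:two}\\
\eta\ :=\ \varphi(0)\varphi(2)^3-\varphi(1)^3\varphi(3)&=\theta\gamma^3\big((1-\beta)^2-\beta^2\kappa^2\rho^3\big).\label{eq:four}
\end{align}
For a pair $e$, let $\chi_e$ be $1$ if only $e^1$ is on, $-1$ if only $e^0$ is on, and $0$ otherwise.

\medskip\noindent{\em Step 3: comparators.}
Create a pair $v$ for each variable, where $v^1$ stands for the literal $v$ and $v^0$ for $\neg v$.

A {\em comparator} for two sets of literals $(L,L')$ consists of a new {\em control} pair $e$ and two vertices of $Y$. One is adjacent to $e^1$ and to $L$. The other is adjacent to $e^0$ and to $L'$. Suppose that $s$ vertices of $L$ and $t$ vertices of $L'$ are on. By (\ref{eq:two}), the expectation over $e$ of $\chi_e$ times the comparator's weight is
\begin{equation}\label{eq:comp}
\alpha(1-\alpha)\,\theta\gamma\,(\rho^t-\rho^s).
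\end{equation}

We add the following comparators. For each, we evaluate $\rho^t-\rho^s$ assuming that every variable pair has $\chi_v\neq0$, so that these pairs describe an assignment.
\begin{itemize}
\item For each variable $v\neq o$, add a comparator for $(\{v\},\{\neg v\})$. Its factor $\rho^t-\rho^s$ is $\gamma\chi_v$.
\item For each constraint $\{l_1,l_2,l_3\}$, add a comparator for $(\{l_1,l_2,l_3\},\emptyset)$, and one for $(\{\neg l_i,\neg l_j\},\emptyset)$ for each $i<j$. If the constraint fails, one of the four has $s=0$, and the product of their factors is $0$. If it holds, the values of $s$ are $1,1,1,2$, and the product is $\gamma^3(1-\rho^2)$.
\end{itemize}

Let $e_1,\ldots,e_m$ list all the variable and control pairs, and let $\Phi$ be the weight of all the comparators together. Consider $\mathbb{E}[\chi_{e_1}\cdots\chi_{e_m}\Phi]$. Only states that describe assignments contribute, and all assignments have the same probability, a power of $\alpha(1-\alpha)$.

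Average over the control pairs using (\ref{eq:comp}). Assignments that are not solutions contribute $0$. For a solution, every sign $\chi_v$ with $v\neq o$ appears twice, so its contribution is $\chi_o$ times a factor that is the same for all solutions. Therefore
\begin{equation}\label{eq:signed}
\mathbb{E}[\chi_{e_1}\cdots\chi_{e_m}\Phi]=c\,H_0,
\end{equation}
where $H_0$ is a product of $O(m)$ factors among $\alpha(1-\alpha)$, $\theta$, $\gamma$ and $1-\rho^2$.

\medskip\noindent{\em Step 4: producing the signs.}
A {\em parity gadget} on three pairs $(a,b,d)$ has four vertices of $Y$, one for each $(i,j,l)\in\{0,1\}^3$ with even sum. That vertex is adjacent to $a^i$, $b^j$ and $d^l$. Its weight $\Pi$ satisfies
\begin{equation}\label{eq:par}
\Pi|_{\chi_a=1}-\Pi|_{\chi_a=-1}=\eta\,\chi_b\chi_d.
\end{equation}
To verify this, note that exchanging the states of the two vertices within each of two pairs leaves $\Pi$ unchanged. If $\chi_b=0$, the exchange within $b$ does nothing. So the exchange within $a$ alone leaves $\Pi$ unchanged, and both sides vanish. The same holds if $\chi_d=0$.

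Otherwise, each pair has exactly one vertex on. If their superscripts have even sum, the four vertices have $3,1,1,1$ paired neighbors on. If the sum is odd, they have $0,2,2,2$. When $\chi_a=1$, the sum is odd exactly if $\chi_b\chi_d=1$. So (\ref{eq:par}) follows from (\ref{eq:four}).

Create new pairs $t_0,\ldots,t_{m-2}$, and let $t_{m-1}:=e_m$. Add a parity gadget on $(t_{i-1},e_i,t_i)$ for each $i=1,\ldots,m-1$. This completes $G$, which has size $O(m)$.

Let $Z^{+}$ and $Z^-$ be the probabilities of having no violation, given $\chi_{t_0}=1$ and $\chi_{t_0}=-1$. In $Z^+-Z^-$, equation (\ref{eq:par}) replaces the first gadget by $\eta\chi_{e_1}\chi_{t_1}$. Averaging over $t_1$ then replaces $\chi_{t_1}$ times the second gadget by $\alpha(1-\alpha)\eta\chi_{e_2}\chi_{t_2}$. Continuing along the chain, and then using (\ref{eq:signed}), we get
\begin{equation}\label{eq:gap}
Z^+-Z^-=c\,H,\qquad\text{where }\ H:=\eta^{m-1}\big(\alpha(1-\alpha)\big)^{m-2}H_0.
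\end{equation}

\medskip\noindent{\em Step 5: from the graph to swings.}
In $D_G$, let $\tau$ and $\sigma$ be the tuples identified with $t_0^0$ and $t_0^1$. Keep the endogenous tuples independently at random, and call a vertex or edge on when all its tuples are present. In each of the two cases below, this realizes the experiment of Step 2.

Let $I_\tau$ be the probability that the random set, with $\tau$ omitted, is a swing of $\tau$, and define $I_\sigma$ likewise. Let $Z_{ij}$ be the probability of no violation when $t_0^0$ has state $i$ and $t_0^1$ has state $j$. Let $\mu$ be the probability that the common tuples and the other tuples of $t_0^0$ are present. By Lemma~\ref{lem:graph},
\begin{align*}
I_\tau&=\mu\big((1-\alpha)(Z_{00}-Z_{10})+\alpha(Z_{01}-Z_{11})\big),\\
I_\sigma&=\mu\big((1-\alpha)(Z_{00}-Z_{01})+\alpha(Z_{10}-Z_{11})\big).
\end{align*}
Since $Z_{01}=Z^+$ and $Z_{10}=Z^-$, equation (\ref{eq:gap}) gives the polynomial identity
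\begin{equation}\label{eq:final}
I_\tau-I_\sigma=c\,\mu H.
\end{equation}

\medskip\noindent{\em Part (a).}
Let only the tuples identified with vertices be endogenous. Keep them with probability $\alpha$ on side $X$ and $\beta$ on side $Y$, and take $r=0$. Then $\gamma=\mu=\kappa=1$ and $\rho=0$, so $\theta=\beta(1-\beta)$ and $\eta=\beta(1-\beta)^3$.

Every pair other than $t_0$ contributes one factor $\alpha(1-\alpha)$ to $H$. Every comparator contributes $\theta$, and every parity gadget contributes $\eta$. With $h$ the total number of comparators and gadgets,
\[
H=\big(\alpha(1-\alpha)\big)^{|X|/2-1}\,\beta^{h}(1-\beta)^{|Y|-h}.
\]

Let $\nu_\tau(i,j)$ count the swings of $\tau$ with $i$ tuples on side $X$ and $j$ on side $Y$. Then
\[
I_\tau=\sum_{i,j}\nu_\tau(i,j)\,\alpha^i(1-\alpha)^{|X|-1-i}\,\beta^j(1-\beta)^{|Y|-j},
\]
and likewise for $\sigma$. The polynomials in this sum are linearly independent. Multiply $H$ by $\alpha+(1-\alpha)$ and compare coefficients in (\ref{eq:final}). We find that $\nu_\tau(i,j)-\nu_\sigma(i,j)$ equals $c$ for two values of $(i,j)$, and $0$ for all the others.

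Permutations within $X$ and within $Y$ preserve $\Den$, so swings with the same $(i,j)$ have the same type. Hence $\tau$ strongly dominates $\sigma$ if $c>0$, and $\sigma$ strongly dominates $\tau$ if $c<0$.

\medskip\noindent{\em Part (b).}
Let all tuples be endogenous, and keep each with probability $\xi$. Let $n_x$, $n_y$, $n_{xy}$ and $n_0$ be the numbers of atoms of $q$ that contain, among $x$ and $y$, only $x$, only $y$, both, and neither. The first three numbers are positive, and
\[
\alpha=\xi^{n_x},\qquad\beta=\xi^{n_y},\qquad\gamma=\xi^{n_{xy}},\qquad\mu=\xi^{n_0+n_x-1}.
\]

Call a polynomial {\em admissible} if it is a nonzero combination of products $\xi^i(1-\xi)^j$ with nonnegative coefficients. Sums and products of admissible polynomials are admissible, and so is $1-\xi^i$ for $i\geq1$. Hence $\mu$, $\alpha(1-\alpha)$, $\theta$, $\gamma$ and $1-\rho^2=\gamma(1+\rho)$ are admissible.

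For $\eta$, write the last factor in (\ref{eq:four}) as $(1-\xi)^2A(\xi)$, where
\[
A(\xi)=\Big(\sum_{i<n_y}\xi^i\Big)^2-\beta^2\kappa^2\rho\,\Big(\sum_{i<n_{xy}}\xi^i\Big)^2\ \geq\ 1-n_{xy}^2\,(\xi\kappa)^2\qquad\text{on }[0,1].
\]
As $r$ grows, $\xi\kappa=\xi(1-\xi^{n_x+n_{xy}})^r$ tends to $0$ uniformly on $[0,1]$. Fix $r$, depending only on $\Q$, so that $A>0$ on $[0,1]$. Bernstein's theorem says that every polynomial that is strictly positive on $[0,1]$ is admissible (see \citealp{pr}). So $A$, and hence $\eta$, is admissible.

Now $\mu H$ is a product of $O(m)$ factors from a fixed list of admissible polynomials. It therefore has an admissible expansion with $i+j\le Km$ in every term, for a constant $K$ depending only on $\Q$. Add $Km$ isolated vertices to $X$. This changes neither $I_\tau$ nor $I_\sigma$, and the number $N$ of tuples now satisfies $N-1\geq Km$.

Multiplying each term by $(\xi+(1-\xi))^{N-1-i-j}$ gives
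\[
\mu H=\sum_s a_s\,\xi^s(1-\xi)^{N-1-s},
\]
with all $a_s\geq0$ and some $a_s>0$. In this basis, the coefficients of $I_\tau$ are the numbers of swings of $\tau$ of each size. By (\ref{eq:final}), the number of swings of size $s$ of $\tau$, minus that of $\sigma$, is $c\,a_s$. So $\tau$ dominates $\sigma$ if $c>0$, and $\sigma$ dominates $\tau$ if $c<0$.\done

\pf{Proposition \ref{prop:h1}}
Full support and invariance are immediate. It suffices to compute the probability that $\Q_1$ is false after $\tau$ is inserted, and after it is deleted. If $\tau$ is an $R$- or $T$-tuple, we treat its two sampled values separately, and so regard that value as fixed.

Condition on the sampled values of all endogenous $R$- and $T$-tuples. The query is false exactly when, for every $S(a,b)\in D$, either $S(a,b)$ is absent or both $R(a)$ and $T(b)$ are absent. These events are conditionally independent.

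The probability of each event is a product of functions of single sampled values. This is clear if $R(a)$ or $T(b)$ is not endogenous, or is $\tau$, since then at most one free value is involved. Otherwise, let $i,j\in\{0,1\}$ be their sampled values. The probability is:
\begin{itemize}
\item $(1-i)(1-j)$, if $S(a,b)$ is exogenous or was inserted;
\item $1$, if $S(a,b)$ was deleted;
\item $2^{-i}\,2^{-j}$, in the remaining case, by the choice of $\frac12$ and $\frac34$.
\end{itemize}

The conditional probability that $\Q_1$ is false is thus a product with one factor for each endogenous $R$- or $T$-tuple. Their sampled values are independent, so the expectation is the product of the expectations of the factors. It can be computed in polynomial time.\done

\end{document}
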